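# Finite-Horizon Data-Driven $\mathcal H_\infty$ Design Matches Online Learning Up To a Dimension-Free Number of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven $\mathcal H_\infty$ designs for constrained systems usually freeze the set of models consistent with noisy offline data. We bound what can be gained by continuing to learn online. We consider deterministic state feedback, any data whose consistent models form a nondegenerate matrix ellipsoid, and a performance output that weights all states and inputs.

If a continuous causal controller attains an attenuation level over $T$ steps, then at every larger level some linear controller satisfies a multi-step matrix S-lemma inequality except for at most $T(T+1)^2/2$ eigenvalues, whatever the order of the plant. For discontinuous controllers that meet the specification with a margin, an analogous result holds for switching among fixed linear laws. The count is then much larger and depends on norm bounds, but not on the dimension. If a continuous controller keeps the state and input within radius $r$ against disturbance energy $\sigma$, with a fixed decay margin, then a linear stabilization certificate holds except in $O(\log^3(2r/\sqrt\sigma))$ directions. Examples show that the one-step inequality can be arbitrarily more conservative than the multi-step one, and that switching can beat every continuous controller.

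## 1 Introduction

A controller for a constrained plant must be safe before it has had time to learn. When the plant is known only through noisy data, the usual response is to design for every model that explains those data. For $\mathcal H_\infty$ control this leads to a linear matrix inequality (LMI) [2,3]. Li, Kolmanovsky and Chen [1] combine this LMI with the moving-horizon method of [4] to enforce hard constraints under disturbances of bounded energy. Their gain adapts to the state and to an energy forecast, but their model set is never revised. When such a design is infeasible, it is therefore unclear whether the data are insufficient or whether a learning controller would succeed.

Existing results answer this only in part. The matrix S-lemma [2] is lossless for one static gain with one quadratic storage function. Online data can be added to such designs [5], with sufficient conditions for success. Adaptive controllers can attain finite $\ell_2$-gain under large parametric uncertainty [6,7], but on some families the transient must be exponential in the dimension [8]. Exact minimax solutions are known for special scalar and single-input problems [9,10], and obstructions to safe adaptation are studied in [11]. For a known plant, nonlinear feedback does not improve the $\mathcal H_\infty$ level [12]. For an uncertain one, even linear periodic feedback can beat time-invariant feedback [13]. We know of no published converse that starts from an unstructured data set and a learning controller, and produces a robust certificate at essentially the same attenuation level.

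This paper proves such a converse, under Assumption 1 below. The contributions are:

1. Over $T$ steps, every continuous controller is matched by a certified linear controller, apart from at most $T(T+1)^2/2$ directions and an arbitrarily small loss in level (Theorem 2).
2. Every causal controller that has a performance margin is matched by switching among fixed linear laws. For fixed horizon, margins and norm bounds, the numbers of laws and of exceptional directions do not depend on the dimension (Theorem 3).
3. Under hard constraints, the exceptional directions are polylogarithmically many for continuous controllers with a decay margin (Theorem 4). An explicit eigenvalue test on the data limits the tolerable energy of every causal controller (Theorem 5).

The multiplier we use is the standard scaling for a repeated uncertainty block [14], applied along the horizon. Lemma 1 is a finite form of Arveson's distance formula [15]. Comparing the index of quadratic forms with their number is an idea from Agrachev's theory of quadratic maps; see [16]. The new step is to carry that comparison through a causal game against a nonlinear controller. The switching rule is of the type used in [17], and Theorem 5 adapts the adversary arguments of [8,18].

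Section 2 states the problem. Section 3 introduces the certificates, Section 4 proves the converses, and Section 5 treats constraints. Section 6 gives examples and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A symmetric matrix is split into its positive and negative parts as $Q=Q_+-Q_-$, with $Q_\pm\succeq0$. The norm of a quadratic form is the spectral norm of its matrix.

## 2 Problem Statement and Preliminaries

Consider
$$x(t+1)=\Theta z(t)+w(t),\qquad y(t)=Hz(t),\qquad z=(x,u),\tag{1}$$
where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, and $\Theta=[A\ B]$ is constant and unknown. The offline data are a matrix $\Psi$ of state-input pairs and a matrix $X^+$ of successor states. Their noise obeys $(X^+-\Theta\Psi)(X^+-\Theta\Psi)^\top\preceq\Phi$. Put
$$G=\Psi\Psi^\top,\qquad \hat\Theta=[\hat A\ \hat B]=X^+\Psi^\top G^{-1},\qquad R=\Phi-(X^+-\hat\Theta\Psi)(X^+-\hat\Theta\Psi)^\top .$$

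**Assumption 1.** $G\succ0$, $R\succ0$, and $H$ has full column rank.

Since $(X^+-\hat\Theta\Psi)\Psi^\top=0$, a model is consistent with the data exactly when $(\Theta-\hat\Theta)G(\Theta-\hat\Theta)^\top\preceq R$. With $E=R^{1/2}$ and $C=G^{-1/2}$, the consistent models form the set
$$\Sigma=\{\hat\Theta+E\Delta C:\ \|\Delta\|\le1\}.\tag{2}$$
Only (2) is used below. The more general noise model of [1] gives a set of the same form when $\Psi$ has full row rank and the strict feasibility condition of [1] holds.

A *causal controller* is any sequence of maps $u(t)=\mu_t(x(0),\dots,x(t))$. It may depend on the data in any way, and may probe, estimate and redesign. It is *continuous* if each $\mu_t$ is continuous. For a horizon $T\ge1$, weights $P_0,P_1\succeq0$ and a level $\gamma>0$, the specification is
$$\mathcal J:=\sum_{t=0}^{T-1}\|y(t)\|^2+x(T)^\top P_1x(T)-x(0)^\top P_0x(0)\ \le\ \gamma^2\sum_{t=0}^{T-1}\|w(t)\|^2 .\tag{3}$$
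The dissipation inequality of [1, Theorem 2] has this form with $P_1=0$.

We describe trajectories by the measured residuals
$$d_0=x(0),\qquad d_{t+1}=x(t+1)-\hat\Theta z(t).$$
The trajectory is a linear function of $d=(d_0,\dots,d_T)$ and $u=(u(0),\dots,u(T-1))$. A matrix $K$ is *causal* if, in $u=Kd$, each $u(t)$ depends only on $d_0,\dots,d_t$.

Let $q(d,u)$ be a quadratic form with $q(0,u)>0$ for $u\neq0$. For $\tau=0,\dots,T$, its *stage matrix* $Q_\tau$ is the matrix of the form in $(d_\tau,\dots,d_T)$ obtained by setting $d_t=0$ and $u(t)=0$ for $t<\tau$ and minimizing over the remaining inputs.

**Lemma 1.** There is a causal $K$ with $q(d,Kd)\le0$ for all $d$ if and only if $Q_\tau\preceq0$ for all $\tau$.

**Proof.** If $d$ vanishes before $\tau$, so does $Kd$. This gives necessity.

Suppose first that every $Q_\tau\prec0$, and let
$$F_t(d_{\le t},u_{<t})=\max_{d_{>t}}\ \min_{u_{\ge t}}\ q .$$
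For $t<T$, the function $\min_{u_{>t}}q$ is strictly convex in $u(t)$. It is strictly concave in $d_{>t}$ because $Q_{t+1}\prec0$. It therefore has a saddle point, which is linear in the past and has value $F_t$. Choose $u(t)$ from that saddle point. Then $F_{t+1}\le F_t$ for every $d_{t+1}$, so $q=F_T\le F_0\le0$.

In general, apply this to $q-\varepsilon\|d\|^2$. The resulting gains are bounded as $\varepsilon\to0$, since $q\ge a\|u\|^2-b\|d\|^2$ for some $a,b>0$. Any limit point works. $\blacksquare$

The next lemma contains all the topology that we need.

**Lemma 2.** Let $\mathcal K\subset\mathbb R^N$ be nonempty, compact and convex.

(i) If $\Gamma:\mathcal K\to\mathbb R^N$ is continuous, some $\pi\in\mathcal K$ minimizes $\langle\pi',\Gamma(\pi)\rangle$ over $\pi'\in\mathcal K$.

(ii) Let $Q$ be a Lipschitz map from $\mathcal K$ to the symmetric $p\times p$ matrices, let $g:\mathcal K\to\mathbb R^p$ be continuous, and let $\eta,\varepsilon>0$. There is a continuous $h:\mathcal K\to\mathbb R^p$ with
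$$\|h\|\le1,\qquad g^\top h\ge-\varepsilon,\qquad h^\top Qh\ge0,$$
and with $h^\top Qh\ge\eta$ wherever $Q$ has at least $N+1$ eigenvalues that are $\ge3\eta$.

**Proof.** For (i), apply Brouwer's theorem to $\pi\mapsto\mathrm{Proj}_{\mathcal K}(\pi-\Gamma(\pi))$.

For (ii), take $h=0$ if $p\le N$. Otherwise let $\psi$ be the $(N+1)$th largest eigenvalue of $Q$, and put $\mathcal K'=\{\psi\ge2\eta\}$. The matrix $Y=(Q-\eta I)_+$ is Lipschitz in $\pi$, being a projection onto the semidefinite cone. It has rank at least $N+1$ on $\mathcal K'$. Choose a polynomial map $\tilde g$ within $\varepsilon/2$ of $g$.

Call $a\in\mathbb R^p$ bad if $Y(\pi)(\tilde g(\pi)+a)=0$ for some $\pi\in\mathcal K'$. Near each point of $\mathcal K'$, some $(N+1)\times(N+1)$ submatrix of $Y$ has a bounded inverse. There the equation expresses $N+1$ coordinates of $a$ as locally Lipschitz functions of $\pi$ and the other $p-N-1$ coordinates. The bad vectors thus lie in countably many Lipschitz images of subsets of $\mathbb R^{p-1}$, and so have measure zero.

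Pick $a$ that is not bad, with $\|a\|\le\varepsilon/2$, and set $b=\tilde g+a$. On $\mathcal K'$ the unit vector $h_0=Yb/\|Yb\|$ is continuous. It satisfies $b^\top h_0\ge0$, hence $g^\top h_0\ge-\varepsilon$. It lies in the range of $Y$, hence $h_0^\top Qh_0\ge\eta$. Take $h=\min\{1,(\psi-2\eta)/\eta\}\,h_0$ on $\mathcal K'$ and $h=0$ elsewhere. $\blacksquare$

## 3 Multi-Step $\mathcal H_\infty$ Control

Let $Z=[z(0)\cdots z(T-1)]$, $V=[d_1\cdots d_T]$ and $W=[w(0)\cdots w(T-1)]$. On the plant $\hat\Theta+E\Delta C$ we have $V=E\Delta CZ+W$. For a $T\times T$ multiplier $\Lambda\succeq0$, define
$$q_\Lambda(d,u)=\mathcal J+\operatorname{tr}(CZ\Lambda Z^\top C)-\min_{S\in\mathbb R^{n\times T}}\Big\{\gamma^2\|V-ES\|_F^2+\operatorname{tr}(S\Lambda S^\top)\Big\}.\tag{4}$$
This is a quadratic form, and $q_\Lambda(0,u)\ge\alpha\|u\|^2$ with $\alpha=\lambda_{\min}(H^\top H)>0$. The minimizer $S$ is unique because $E\succ0$. The minimizer, the form and its stage matrices $Q_\tau(\Lambda)$ depend smoothly on $\Lambda$.

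A *linear certificate* is a pair $(K,\Lambda)$ with $K$ causal. Its controller is $u=Kd$. Its *defect* is the number of positive eigenvalues of $d\mapsto q_\Lambda(d,Kd)$. For fixed $\Lambda$, defect zero is an LMI in $K$, by a Schur complement. For $T=1$ and $P_0=P_1$, it is the nonstrict S-procedure form of the robust bounded real inequality used in [1,2].

To treat discontinuous controllers, write $\omega_t=(d_{\le t},u_{<t})$ for the history. A *switched certificate* consists of subspaces $\mathcal V_t\subset\mathbb R^n$ and finite families $\mathcal F_t$ of quadratic forms in $\omega_t$, for $t=0,\dots,T$, with the following properties:

- **(C1)** Some convex combination of $\mathcal F_0$ is nonpositive on $\mathcal V_0$.
- **(C2)** For $t<T$ and each $f\in\mathcal F_t$, there are a matrix $K_f$ and a convex combination $\bar f$ of $\mathcal F_{t+1}$ such that $\bar f(\omega_t,K_f\omega_t,d_{t+1})\le f(\omega_t)$ for all $\omega_t$ and all $d_{t+1}\in\mathcal V_{t+1}$.
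- **(C3)** Every member of $\mathcal F_T$ equals $q_\Lambda$ for some $\Lambda\succeq0$.

Its defect is $\sum_t\operatorname{codim}\mathcal V_t$. Its controller picks the $f\in\mathcal F_t$ with the smallest value at $\omega_t$ and applies $u(t)=K_f\omega_t$. Neither kind of controller estimates $\Theta$.

**Theorem 1.** Suppose Assumption 1 holds and we use the controller of a linear or switched certificate with defect $\nu$. Then:

(i) There is a subspace of codimension at most $\nu$, independent of $\Theta$, such that (3) holds for every $\Theta\in\Sigma$ whenever $d$ lies in it.

(ii) If the certificate is linear and $P_0=P_1=P\succ0$, then for every $\Theta\in\Sigma$ the $T$-step closed-loop transition matrix has at most $\nu$ singular values $\ge1$ in the norm defined by $P$.

(iii) If $\nu=0$, $P_0=P_1=P$, and the controller is restarted every $T$ steps, then for every $\Theta\in\Sigma$,
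$$\alpha\sum_{t\ge0}\|z(t)\|^2\le\sum_{t\ge0}\|y(t)\|^2\le x(0)^\top Px(0)+\gamma^2\sum_{t\ge0}\|w(t)\|^2 .$$
In particular, if the right-hand side is at most $\alpha r^2$, then $z(t)\to0$ and $\|z(t)\|\le r$ at all times.

**Proof.** Insert $S=\Delta CZ$ in (4). Then $V-ES=W$ and $\operatorname{tr}(S\Lambda S^\top)\le\operatorname{tr}(CZ\Lambda Z^\top C)$. Hence $\mathcal J-\gamma^2\|W\|_F^2\le q_\Lambda$ for every $\Lambda\succeq0$.

For a linear certificate, $q_\Lambda(d,Kd)\le0$ on a subspace of codimension $\nu$. For a switched certificate, suppose that $d_t\in\mathcal V_t$ for all $t$. Then $\min_{f\in\mathcal F_t}f(\omega_t)$ starts nonpositive and never increases, so some $q_\Lambda$ is nonpositive at the end. This proves (i).

When $w=0$ and the controller is linear, $d$ is linear in $x(0)$. By (i), $x(T)^\top Px(T)<x(0)^\top Px(0)$ for all nonzero $x(0)$ in a subspace of codimension at most $\nu$. This proves (ii). Summing (3) over consecutive blocks proves (iii). $\blacksquare$

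The converses rest on recognizing when (4) is attained by an actual plant. For $0<\gamma_0<\gamma$, put
$$\ell=\frac{\|R\|}{\gamma_0^{-2}-\gamma^{-2}},\qquad \mathcal L=\{\Lambda:\ 0\preceq\Lambda\preceq\ell I\}.$$

**Lemma 3.** Fix $(d,u)$ and $\Lambda\in\mathcal L$. Let $S$ be the minimizer in (4) and let $\Gamma=Z^\top C^2Z-S^\top S$. Suppose $\Lambda$ minimizes $\operatorname{tr}(\Lambda'\Gamma)$ over $\Lambda'\in\mathcal L$. Then some $\Theta\in\Sigma$ and some disturbance $W$ generate this trajectory, with
$$\|W\|_F\le\|V\|_F,\qquad q_\Lambda(d,u)\le\mathcal J-\gamma_0^2\|W\|_F^2 .$$

**Proof.** The minimum of $\operatorname{tr}(\Lambda'\Gamma)$ is $-\ell\operatorname{tr}\Gamma_-$, so
$$q_\Lambda=\mathcal J-\gamma^2\|V-ES\|_F^2-\ell\operatorname{tr}\Gamma_- .$$
Since $S^\top S\preceq Z^\top C^2Z+\Gamma_-$, the map $(CZa,\Gamma_-^{1/2}a)\mapsto Sa$ is a well-defined contraction. Thus $S=\Delta CZ+\Delta'\Gamma_-^{1/2}$ with $\|\Delta\|,\|\Delta'\|\le1$.

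Take $\Theta=\hat\Theta+E\Delta C$ and $W=V-E\Delta CZ$. By the Cauchy–Schwarz inequality,
$$\|W\|_F^2\le\Big(\|V-ES\|_F+\|E\|\sqrt{\operatorname{tr}\Gamma_-}\Big)^2\le\gamma_0^{-2}\Big(\gamma^2\|V-ES\|_F^2+\ell\operatorname{tr}\Gamma_-\Big).$$
This gives the second inequality. If $\|W\|_F>\|V\|_F$, use $\Theta=\hat\Theta$ and $W=V$ instead. $\blacksquare$

## 4 Limits of Online Learning

We can now state the main result. The number $N=T(T+1)/2$ in it is the dimension of the multiplier space.

**Theorem 2.** Suppose

(a) Assumption 1 holds;

(b) for some $\sigma,\gamma_0>0$, a continuous causal controller satisfies (3) at level $\gamma_0$ for all $\Theta\in\Sigma$ whenever $\|x(0)\|^2+\|W\|_F^2\le\sigma$.

Then, at every level $\gamma>\gamma_0$:

(i) There is $\Lambda\in\mathcal L$ for which each $Q_\tau(\Lambda)$ has at most $N$ positive eigenvalues.

(ii) There is a linear certificate with defect at most $(T+1)N=T(T+1)^2/2$.

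(iii) If $\hat\Theta,E,C,H,P_0,P_1$ are Kronecker products of smaller matrices with $I_k$, and $k>N$, then both this problem and the smaller one have linear certificates with defect zero.

**Proof.** Suppose (i) fails. By compactness there is $\eta>0$ such that, for every $\Lambda\in\mathcal L$, some $Q_\tau(\Lambda)$ has $N+1$ eigenvalues that are $\ge3\eta$. Put
$$a=\frac{\sqrt\sigma}{T+1},\qquad \varepsilon=\frac{a\eta}{4(T+1)} .$$
We first construct a closed-loop trajectory that depends continuously on $\Lambda$ and makes $q_\Lambda$ positive.

Keep a plan for the whole sequence $d$, initially zero, and revise it at stages $\tau=0,\dots,T$. At the start of stage $\tau$, the entries $d_{<\tau}$ are final and the controller has chosen $u_{<\tau}$. Inductively, these inputs and the plan are continuous in $\Lambda$.

With the past fixed, let $f_\tau(e)$ be the minimum of $q_\Lambda$ over $u_{\ge\tau}$ when $d_{\ge\tau}=e$. At the currently planned $e$,
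$$f_\tau(e+h)=f_\tau(e)+2g^\top h+h^\top Q_\tau(\Lambda)h,$$
where $g$ is continuous in $\Lambda$. Take $h_\tau(\Lambda)$ from Lemma 2(ii), with $\mathcal K=\mathcal L$, and replace $e$ by $e+ah_\tau$. This changes $f_\tau$ by at least
$$-2a\varepsilon+a^2h_\tau^\top Q_\tau h_\tau .$$
Now make $d_\tau$ final. If $\tau<T$, let the controller choose $u(\tau)$, which is continuous in $\Lambda$ by (b). Fixing $u(\tau)$ cannot decrease the minimum over the remaining inputs.

The value starts at $f_0(0)=0$ and ends at $q_\Lambda(d,u)$. Every term $h_\tau^\top Q_\tau h_\tau$ is nonnegative, and for each $\Lambda$ at least one of them is $\ge\eta$. Therefore
$$q_\Lambda\big(d(\Lambda),u(\Lambda)\big)\ge a^2\eta-2(T+1)a\varepsilon>0,\qquad \|d(\Lambda)\|^2\le\sigma\tag{5}$$
for all $\Lambda\in\mathcal L$.

The matrix $\Gamma$ of Lemma 3, evaluated along this trajectory, is continuous in $\Lambda$. Lemma 2(i) supplies a $\Lambda$ to which Lemma 3 applies. We obtain a constant plant $\Theta\in\Sigma$ and a disturbance $W$ that reproduce the trajectory in closed loop. By (5),
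$$\|x(0)\|^2+\|W\|_F^2\le\sigma,\qquad \mathcal J>\gamma_0^2\|W\|_F^2 .$$
This contradicts (b) and proves (i).

For (ii), subtract from $q_\Lambda$ the form $\sum_\tau d_{\ge\tau}^\top Q_\tau(\Lambda)_+\,d_{\ge\tau}$. It is positive semidefinite and has rank at most $(T+1)N$. All stage matrices of the difference are negative semidefinite. Lemma 1 gives a causal $K$ for which $q_\Lambda(d,Kd)$ is bounded above by the subtracted form, which proves (ii).

For (iii), $q_\Lambda$ is a direct sum of $k$ copies of the smaller form. Every eigenvalue of $Q_\tau(\Lambda)$ has multiplicity at least $k>N$, so (i) forces $Q_\tau(\Lambda)\preceq0$. Apply Lemma 1. $\blacksquare$

**Remark 1.** The form in (ii) has $n(T+1)$ eigenvalues, so the exceptional fraction is at most $N/n$. Parts (i) and (ii) need no structure in the data, and their counts involve no condition number. The result is not a linearization argument: controllers with normalized parameter updates can be continuous without being differentiable at the origin.

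Example 2 below shows that Theorem 2 fails for discontinuous controllers. The failure is repaired by allowing a bounded amount of switching.

**Theorem 3.** Suppose

(a) Assumption 1 holds, and $\hat\Theta,E,E^{-1},C,H,(H^\top H)^{-1},P_0,P_1$ have norms at most $M$;

(b) for some $\epsilon,\gamma_0>0$, a causal controller satisfies $\mathcal J+\epsilon\sum_{t<T}\|y(t)\|^2\le\gamma_0^2\|W\|_F^2$ for all $\Theta\in\Sigma$, $x(0)$ and $W$.

Then at every level $\gamma>\gamma_0$ there is a switched certificate whose defect and number of forms are bounded by a function of $(T,M,\epsilon,\gamma_0,\gamma)$ alone.

**Proof.** Call a bound *uniform* if it depends only on these five parameters. We construct the families backward in time, with uniformly bounded cardinalities and norms. We maintain two properties.

1. Each $f\in\mathcal F_t$ is at least $\alpha\|u_{<t}\|^2$ when $d_{\le t}=0$.
2. For a uniform $c_t>0$, every history produced by the given controller satisfies
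$$\min_{f\in\mathcal F_t}f(\omega_t)\le-c_t\|\omega_t\|^2 .\tag{6}$$

*Terminal family.* Let $\gamma_1^2=(\gamma_0^2+\gamma^2)/2$. On every plant in $\Sigma$,
$$\|\omega_T\|^2\le(1+2M^4)\|Z\|_F^2+2\|W\|_F^2 .$$
So (b) gives $\mathcal J-\gamma_1^2\|W\|_F^2\le-2c_T\|\omega_T\|^2$ for a uniform $c_T>0$.

Fix a history and apply Lemma 2(i) and Lemma 3, with $\gamma_1$ in place of $\gamma_0$. This yields $\Lambda\in\mathcal L$ with $q_\Lambda(\omega_T)\le-2c_T\|\omega_T\|^2$. The forms $q_\Lambda$ are uniformly bounded and uniformly Lipschitz in $\Lambda$. Let $\mathcal F_T$ be a subfamily of uniform size that approximates each of them within $c_T$.

*Backward step.* Let $\mathcal F_{t+1}=\{f_1,\dots,f_L\}$ and $c=c_{t+1}$. Write $\omega'=(\omega_t,u(t))$ and $e=d_{t+1}$. For $\pi$ in the probability simplex, expand
$$f_\pi(\omega',e):=\sum_i\pi_if_i(\omega',e)=f_\pi(\omega',0)+2b_\pi^\top e+e^\top A_\pi e,$$
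where $b_\pi$ is linear in $\omega'$.

Let $\mathcal V_\pi$ be the span of the eigenvectors of $A_\pi$ with eigenvalues $\le-c$. Call $\pi$ *good* if $\operatorname{codim}\mathcal V_\pi<L$. With $\phi(\lambda)=1/\max\{-\lambda,c\}$, define
$$e_\pi=\phi(A_\pi)b_\pi,\qquad g_\pi(\omega')=f_\pi(\omega',0)+b_\pi^\top\phi(A_\pi)b_\pi .$$
Diagonalizing $A_\pi$ shows that
$$\max_{e\in\mathcal V_\pi}f_\pi(\omega',e)\ \le\ g_\pi(\omega')\ \le\ f_\pi(\omega',e_\pi)+c\|e_\pi\|^2 .\tag{7}$$

Fix an $\omega'$ produced by the controller. Put $F_i(e)=f_i(\omega',e)+c\|e\|^2+c\|\omega'\|^2$ and $F_\pi=\sum_i\pi_iF_i$. Every next residual is possible, so (6) gives
$$\min_iF_i(e)\le0\quad\text{for all }e.\tag{8}$$
We claim that $F_\pi(e_\pi)\le0$ for some good $\pi$.

Suppose not. Let $\psi(\pi)$ be the $L$th largest eigenvalue of $A_\pi+cI$, or zero if $n<L$. Then $\psi>0$ on the compact set $\{\pi:F_\pi(e_\pi)\le0\}$. Choose $\eta>0$ with $\psi\ge4\eta$ on that set. By compactness, there is $\rho>0$ with $F_\pi(e_\pi)\ge\rho$ wherever $\psi\le3\eta$. Choose $a>0$ with $F_\pi(e_\pi)+a^2\eta\ge\rho$ for all $\pi$.

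Apply Lemma 2(ii) on the simplex, which has dimension $L-1$, with $Q=A_\pi+cI$, $g=\frac12\nabla F_\pi(e_\pi)$ and $\varepsilon<\rho/(2a)$. The continuous map $\tilde e_\pi=e_\pi+ah(\pi)$ then satisfies $F_\pi(\tilde e_\pi)>0$ for all $\pi$. By Lemma 2(i), some $\pi$ has $F_\pi(\tilde e_\pi)=\min_iF_i(\tilde e_\pi)$. This contradicts (8) and proves the claim.

By the claim and (7), some good $\pi$ satisfies $g_\pi(\omega')\le-c\|\omega'\|^2$. The forms $g_\pi$ are uniformly bounded. They also have a uniform modulus of continuity in $\pi$, because $\phi$ can be approximated by polynomials on an interval containing the spectra of all $A_\pi$. Hence there is a set $\Pi$ of good points, of uniform size, whose forms approximate every good $g_\pi$ within $c/2$. Define
$$\mathcal F_t=\Big\{\min_{u(t)}g_\pi(\omega_t,u(t)):\ \pi\in\Pi\Big\},\qquad \mathcal V_{t+1}=\bigcap_{\pi\in\Pi}\mathcal V_\pi,\qquad c_t=c/2 .$$
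Property 1 survives averaging, adding a nonnegative term, and partial minimization. It also ensures that the minimizers are linear in $\omega_t$ and that the new forms are uniformly bounded. These minimizers define the gains $K_f$. The first inequality in (7) gives (C2), property 2 holds by construction, and $\operatorname{codim}\mathcal V_{t+1}\le L|\Pi|$.

Finally, apply the claim to $\mathcal F_0$ with an empty $\omega'$. It gives a good $\pi$, and $\mathcal V_0=\mathcal V_\pi$ satisfies (C1). $\blacksquare$

**Remark 2.** The bound in Theorem 3 is very large, since each backward step takes a net in the simplex of the preceding family. Its content is independence of $n$ and $m$. Outside boundedly many directions, all that a controller needs from online data, beyond linear feedback, is a bounded number of switching decisions.

## 5 Hard Constraints

Call a controller *$(\sigma,r)$-safe* on a set of plants if, on each of them, $\|z(t)\|\le r$ for all $t$ whenever $\|x(0)\|^2+\sum_{t\ge0}\|w(t)\|^2\le\sigma$. Enforcing the constraints of [1] for such initial states and disturbances implies this property if the constraint set is bounded. Necessarily $\sigma\le r^2$.

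Safety is an infinite-horizon requirement, but a logarithmic horizon suffices to extract a certificate from it. We express a decay margin $\beta>1$ as safety on $\beta\Sigma=\{\beta\Theta:\Theta\in\Sigma\}$.

**Theorem 4.** Suppose

(a) Assumption 1 holds;

(b) a causal controller is $(\sigma,r)$-safe on $\beta\Sigma$, where $\sigma>0$ and $\beta>1$.

Put
$$T=\left\lceil\frac{\log(2r/\sqrt\sigma)}{\log\beta}\right\rceil,\qquad P_0=P_1=pI,\qquad p=\frac{8T\|H\|^2r^2}{\sigma}.$$
Then the following hold for $\Sigma$, at a level $\gamma$ depending only on $\beta$, $r^2/\sigma$, $\|H\|$ and $\max_\Sigma\|\Theta\|$:

(i) If the controller is continuous, there is a linear certificate with defect at most $T(T+1)^2/2$.

(ii) In general, there is a switched certificate whose defect and size are bounded in terms of $\beta$, $r^2/\sigma$ and the bound $M$ of Theorem 3.

**Proof.** Let $\mu$ be the safe controller. For $x(0)\neq0$, put $s=\|x(0)\|\sqrt{2/\sigma}$ and $\tilde x(t)=\beta^tx(t)/s$. Apply
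$$u(t)=s\beta^{-t}\operatorname{sat}\big(\mu_t(\tilde x(0),\dots,\tilde x(t))\big),$$
where $\operatorname{sat}$ is projection onto the ball of radius $r$. For $x(0)=0$, apply $u=0$. Since $\|u(t)\|\le sr$, this controller is continuous whenever $\mu$ is. The scaled state evolves under $\beta\Theta$ with disturbance $\beta^{t+1}w(t)/s$.

Suppose first that $x(0)\neq0$ and $\beta^T\|W\|_F\le\|x(0)\|$. The scaled energy is at most $\sigma$, so saturation is inactive and $\|z(t)\|\le sr\beta^{-t}$ for $t\le T$. Hence
$$\|x(T)\|^2\le\tfrac12\|x(0)\|^2,\qquad 2\sum_{t<T}\|y(t)\|^2\le\tfrac p2\|x(0)\|^2 .$$

In the remaining case, $\|x(0)\|\le\beta^T\|W\|_F$. The input bound and (1) then bound all states and inputs up to time $T$ by a multiple of $\|W\|_F$, and the multiple depends only on the listed quantities.

In both cases, hypothesis (b) of Theorem 3 holds with $\epsilon=1$ and a suitable $\gamma_0$. Apply Theorems 2 and 3 with $\gamma=2\gamma_0$. $\blacksquare$

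**Remark 3.** For fixed $\beta$, part (i) and Theorem 1(ii) give a single linear controller that contracts every consistent plant in all but $O(\log^3(2r/\sqrt\sigma))$ directions.

The margin can be obtained by shrinking the noise. Let $\Sigma_\delta$ be (2) with $E$ replaced by $\delta E$, where $0<\delta<1$, and let $\kappa=\|E^{-1}\hat\Theta C^{-1}\|$. The triangle inequality gives $\beta\Sigma_\delta\subset\Sigma$ for $\beta=(1+\kappa)/(\delta+\kappa)$. Safety on $\Sigma$ therefore yields certificates for $\Sigma_\delta$.

The next result needs no search over multipliers and no continuity.

**Theorem 5.** Suppose

(a) Assumption 1 holds;

(b) for some $s\in(-1,1)$ and $\vartheta\in(0,1)$, the matrix $M_sGM_s^\top-\vartheta^2R$ has at least $2j+1$ negative eigenvalues, where $M_s=[\,I-s\hat A\ \ {-s\hat B}\,]$.

Then every causal controller that is $(\sigma,r)$-safe on $\Sigma$ satisfies
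$$\sigma\le(j+1)\,r^2\max\{|s|,\vartheta\}^{2j}.$$

**Proof.** We may assume $s\neq0$, since (b) survives small changes of $s$. Choose a matrix $\Xi$ with $2j+1$ rows in the negative eigenspace, normalized so that $\Xi R\Xi^\top=I$. Then $F=\Xi M_sC^{-1}$ has norm at most $\vartheta$.

For any contraction $\Omega$, the matrix $\Delta=E\Xi^\top\Omega F/\vartheta$ is a contraction. Put $\xi=\Xi x$, $b=FCz$ and $\zeta=s/\vartheta$. On the corresponding plant, with $w=0$,
$$\xi(t)-s\xi(t+1)=(I-\zeta\Omega)b(t).\tag{9}$$
Take $\|x(0)\|^2=\sigma$ with $\|\xi(0)\|=\|\Xi\|\sqrt\sigma$.

We build $\Omega$ during the run. At time $t<j$, after $u(t)$ is chosen, extend an orthonormal list $o_0,\dots,o_{t-1}$ by a vector $o_t$ so that its span contains $b(t)$. Set $\Omega o_t=f_t$, where $f_t$ is a unit vector orthogonal to $\xi(0)$, to $o_0,\dots,o_t$, and to $f_0,\dots,f_{t-1}$. There is room for this in dimension $2j+1$. At the end, extend $\Omega$ by zero on the orthogonal complement. The resulting constant plant reproduces the run.

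Define $e_0=\xi(0)/\|\xi(0)\|$ and $e_{t+1}=e_t+c_tf_t$, where $\zeta c_t=e_t^\top o_t$. For $i\le t$ we have $e_t^\top o_i=\zeta c_i$. Bessel's inequality gives
$$\|e_{t+1}\|^2=1+\sum_{i\le t}c_i^2\le1+\zeta^{-2}\|e_t\|^2,$$
so $\|e_j\|^2\le\sum_{i=0}^j\zeta^{-2i}$.

Moreover, $e_j$ is orthogonal to every $(I-\zeta\Omega)o_t$. Multiply (9) by $s^t$, sum over $t<j$, and pair the result with $e_j$. This gives $\|\xi(0)\|=s^je_j^\top\xi(j)$. Since $\|\xi(j)\|\le\|\Xi\|r$, we conclude that
$$\sigma\le r^2\sum_{i=0}^js^{2(j-i)}\vartheta^{2i},$$
which implies the claim. $\blacksquare$

**Remark 4.** For fixed $s$ and $\vartheta$, safety permits only logarithmically many negative eigenvalues. This order is nearly sharp. Take $\hat\Theta=[0\ I]$, $E=I$ and $C=\operatorname{diag}(4I,I/4)$. At $s=0$ and $\vartheta=1/2$ all $n$ eigenvalues are negative. These plants are fully actuated, so [7, Theorem 1] gives a controller with $\ell_2$-gain $n^{O(n)}$. The least attainable $\log(r^2/\sigma)$ thus lies between order $n$ and order $n\log n$.

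## 6 Examples

Every triple $(\hat\Theta,E,C)$ with $E,C\succ0$ comes from data: take $\Psi=C^{-1}$, $X^+=\hat\Theta\Psi$ and $\Phi=E^2$. The *$k$-fold problem* is obtained by taking Kronecker products of all matrices with $I_k$. Below, $\mathbf e_i$ is a standard basis vector.

**Example 1 (the one-step LMI is arbitrarily conservative).** Let $\hat A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1=2$, $\lambda_2=2+\varepsilon$ and $0<\varepsilon\le1$. Let $\hat B=(1,1)^\top$, $b=(1,-1)^\top$, $H=I$, and
$$E=\frac{bb^\top}{100\sqrt2}+\eta I,\qquad C=\mathbf e_3\mathbf e_3^\top+\eta I .$$
At $\eta=0$, the $k$-fold plants are $x_i^+=\lambda_ix_i+(I+b_i\Delta'/100)u$, with $\|\Delta'\|\le1$. Apply the four inputs $v_1,-\lambda_2v_1,v_2,-\lambda_1v_2$, where
$$v_1=\frac{\lambda_1^2x_1(0)}{\lambda_2-\lambda_1},\qquad v_2=\frac{\lambda_2^2x_2(2)}{\lambda_1-\lambda_2}.$$
Each pair of inputs affects only one mode, and $x_i(4)=-b_i\lambda_i^4\Delta'x_i(0)/100$. The transition matrix therefore has norm at most $0.81$.

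Fix $k=11$. For small $\eta>0$ the norm remains below $0.9$, so (3) holds with $T=4$, $P_0=P_1=pI$, and sufficiently large $p$ and $\gamma_0$. Since $N=10<k$, Theorem 2(iii) gives a certificate with defect zero for the two-state problem.

Now suppose a static gain $K$ quadratically stabilizes $\Sigma_\delta$, as the LMI of [1] requires. This set contains the plants $(\hat A,\hat B+\delta\Delta'b/100)$ with $|\Delta'|\le1$. Quadratic stability under norm-bounded uncertainty implies the small-gain condition [19], so
$$g(\lambda)=K(\lambda I-\hat A-\hat BK)^{-1}b$$
has $\mathcal H_\infty$ norm below $100/\delta$. The identity $\mathbf e_i^\top(\lambda_iI-\hat A-\hat BK)=-K$ gives $g(\lambda_i)=-b_i$. Cauchy's estimate gives $|g'|\le100/\delta$ on $[2,3]$. Hence $\delta\le50\varepsilon$, whereas the four-step design handles $\delta=1$.

**Example 2 (switching can beat every continuous controller).** Take $T=2$, $P_0=\frac23I$, $P_1=\mathbf e_3\mathbf e_3^\top$, and
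$$x_1^+=x_2,\qquad x_2^+=0,\qquad x_3^+=u_2+2\Delta'u_1,\qquad y=u_1-x_1 .$$
To meet Assumption 1, use $E=2\mathbf e_3\mathbf e_3^\top+\eta I$ and $C=\mathbf e_4\mathbf e_4^\top+\eta I$, and append $\eta z$ to $y$.

In the $k$-fold problem, choose $c\in\{1,-1\}$ with $c\,x_1(0)^\top x_2(0)\ge0$. Apply
$$u_1(0)=\tfrac12\big(x_1(0)+cx_2(0)\big),\quad u_2(0)=0,\quad u_1(1)=cu_1(0),\quad u_2(1)=-cx_3(1).$$
When $\eta=0$ and $w=0$, this gives $x_3(2)=0$ and output energy
$$\tfrac12\|x_1(0)-cx_2(0)\|^2\le\tfrac12\|x(0)\|^2 .$$
For each $c$ the closed loop is linear, with bounds and continuity in $\eta$ that are uniform in $k$. Thus (3) holds for small $\eta>0$ and a level independent of $k$.

Consider instead any linear controller for $k=1$. Choose a unit initial state $(a_1,a_2,0)$ for which $u_1(0)=0$. On the displayed plants, with $w=0$, the input $u(1)$ does not depend on $\Delta'$. For one of $\Delta'=\pm1$, the output energy plus terminal cost is at least
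$$a_1^2+(u_1(1)-a_2)^2+4u_1(1)^2\ge\tfrac45>\tfrac23 .$$
So no linear controller satisfies (3) at any level. By Theorems 1 and 2(iii), no continuous controller does so in the $k$-fold problem when $k\ge4$. By Lemma 1, every multiplier leaves at least $k$ positive eigenvalues in some stage matrix. Continuity therefore cannot be dropped from Theorem 2.

## 7 Conclusions

Under Assumption 1 and over a fixed horizon, the attenuation achieved by a deterministic learning controller can be certified from the offline data, with arbitrarily small slack, outside a dimension-free number of directions. Linear feedback suffices to match continuous controllers, and finitely many linear laws suffice in general. Under hard constraints and a fixed decay margin, the count for continuous controllers is polylogarithmic.

The results have limits. They are informative only when the state dimension exceeds the relevant counts, and they do not assert that the exceptional directions can always be repaired by learning. The search over multipliers is nonconvex. Randomized controllers with guarantees only in expectation are not covered. Whether the count in Theorem 3 can be made polynomial in $T$ remains open.
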